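# Legacy effect or latent confounder? Identifying how a mediator's history affects survival in log-polynomial hazard models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analyses with a longitudinal mediator and a time-to-event outcome usually fix in advance how the mediator's history enters the hazard and which of its random effects may confound. In a recent analysis of a diabetes prevention trial, changing the first choice tripled the estimated indirect effect. We ask whether both choices can be left to the data.

We assume that a randomised treatment and an ordinal treatment-dependent confounder, itself unconfounded, shift a finite-dimensional random trajectory additively, and that the joint distribution of trajectory and event time can be recovered. The log hazard is a polynomial of unknown degree in the trajectory, with unknown, group-specific coefficients that are piecewise analytic in time. A time-constant frailty may depend on all the random effects in an unspecified way.

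We prove that the log hazard is identified up to one time-constant term, unless the groups differ only by time changes common to all trajectories. If, in addition, the groups' trajectories overlap and share their baseline, and the initial hazard does not depend on the mediator's future, the natural effects need no more sensitivity parameters than without latent confounding. The main legacy coefficient of the published analysis lies in the unidentified direction. We also give a necessary and sufficient condition that does not use the frailty form, and a result without the polynomial form when a suitable summary of the history is known.

## 1 Introduction

The benefit of a lifestyle intervention can outlast the weight loss that it produces. One explanation is a legacy effect, in which early weight loss lowers the risk of disease for years afterwards. However, people who lose weight easily may also be healthier for unmeasured reasons. Both mechanisms make early weight change predict late events, but only the first contributes to mediation.

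Valtanen et al. (2025) studied mediation through weight loss with a random-effects trajectory as the mediator, a restricted survival time as the outcome and an ordinal lifestyle score as a treatment-dependent confounder. Extending Tchetgen Tchetgen and VanderWeele (2014), they showed that monotonicity of a three-level confounder leaves one sensitivity parameter per stratum. Bounds without monotonicity are given by Miles et al. (2017) and Levis and Bonvini (2026). All these results start from an identified effect of the mediator on the outcome. To obtain it under latent confounding, Valtanen et al. specify a functional of the trajectory and let the random intercept act as a frailty. This use of shared random effects follows Zheng and Liu (2022) and has been extended by Niu et al. (2026).

Other methods allow latent confounding when baseline covariates modify the treatment's effect on the mediator (Ten Have et al., 2007; Zheng and Zhou, 2017), or when treatment changes the mediator's variance (Fulcher et al., 2019). Neither feature is present if treatment shifts every trajectory by the same curve. In duration analysis, Elbers and Ridder (1982) and Brinch (2007) identify hazards when the frailty is independent of the covariates. Abbring and van den Berg (2003) use a no-anticipation assumption to identify the effect of one endogenous event whose timing follows a mixed proportional hazards model. Beyhum et al. (2022) treat a similar problem with an instrument that has no direct effect.

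Here we leave both the functional and the latent confounding unknown. The main result determines all observationally equivalent models when the log hazard is polynomial in the trajectory and an observable heterogeneity condition holds. We know of no published identification result for an unknown history functional under such confounding.

We borrow three ideas. Efron and Feldman (1991) treated a rank-preserved intermediate variable as a baseline covariate. Robins and Tsiatis (1991) compared transformed event times across randomised arms. Torgovitsky (2015) and D'Haultfœuille and Février (2015) matched conditional quantiles across the values of a binary instrument. Their arguments use an exclusion restriction, whereas our treatment may have a time-varying direct effect and interact with the mediator.

Section 2 describes the motivating analysis, and Section 3 states the model and results. Section 4 applies them to the published models, and Section 5 discusses limitations. Proofs are in the appendices.

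## 2 Motivation

For the Finnish Diabetes Prevention Study (DPS), Valtanen et al. entered the body mass index trajectory $m$ into the log hazard through one of two functionals:

$$
g_{\rm leg}(m,t)=\int_0^3\{m(v)-m(0)\}\,dv,\qquad g_{\rm cur}(m,t)=m(t)-m(0).
$$

The total effect was about 1.6 diabetes-free years under both. The indirect effect was 0.97 years under the legacy functional and 0.31 years under the current change functional.

The legacy functional is a time-constant linear function of the random effects, so it has the form of a shared frailty. This raises the question of which history effects can be distinguished from frailty at all.

A simple example shows where information can come from. Consider people with random slope $r$. Let their hazard be $Ze^{\zeta rt}$ under control and $0.6Ze^{\zeta rt}$ under treatment, where the frailty $Z$ depends on $r$ in an unknown way. The survival probability that controls reach at time $s$ is reached under treatment at the time $t$ solving

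$$
0.6\int_0^t e^{\zeta rv}\,dv=\int_0^s e^{\zeta rv}\,dv. \tag{1}
$$

The frailty has dropped out. For $s=6$ and $\zeta r=-0.05,\ 0,\ 0.05$, we get $t=11.3,\ 10.0,\ 9.2$. Treatment buys less time for people whose mediator is worsening, because they meet the postponed risk at a worse mediator value. We show below that such matching times carry enough information even when the form of the mediator's effect is unknown.

## 3 Methods

### 3.1 Causal estimands

We work within one stratum of the baseline covariates. Let $A\in\{a^*,a\}$ be the treatment and $U$ an ordinal treatment-dependent confounder with finitely many levels. A value $x$ of $X=(A,U)$ is called a *cell*. The case without a treatment-dependent confounder is included and has two cells.

Write $M_x$ for the potential trajectory and $\widetilde T_{x,m}$ for the potential event time when the trajectory is set to $m$. Follow-up ends at $t_{\max}<\infty$, and $T=\min(\widetilde T,t_{\max})$. With $\tau$ denoting a restricted mean survival time, the natural effects are

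$$
DE=\tau_{a,M_{a^*}}-\tau_{a^*,M_{a^*}},\qquad IE=\tau_{a,M_a}-\tau_{a,M_{a^*}}.
$$

Randomisation identifies every term except $\tau_{a,M_{a^*}}$. Whenever natural effects are discussed, we assume monotonicity, $U_{a^*}\le U_a$.

### 3.2 Causal model

The following assumptions hold throughout.

1. $M_x(t)=f_x(t)+B(t)^\top R$. Here $B$ is a known vector of $d\ge1$ linearly independent functions, the curves $f_x$ are unknown, and $R$ has mean zero and support $\mathbb R^d$.
2. $\widetilde T_{x,m}$ is the time at which $\int_0^t h_x(v,m)\,dv$ reaches an individual threshold $E$. Each function $h_x(\cdot,m)$ is positive and bounded. The function $L(\eta,r)=P(E>\eta\mid R=r)$ is jointly continuous and strictly decreasing in $\eta$, with $L(0,r)=1$.
3. $A$, $(U_{a^*},U_a)$ and $(R,E)$ are mutually independent, and every cell has positive probability.

The unknown function $L$ describes the latent confounding. Within a single cell, it can account for the whole association between trajectory and event time. Some results use the following special case.

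**(F) Frailty form.** $L(\eta,r)=\mathbb E(e^{-\eta Z}\mid R=r)$, where $0<Z<\infty$ has an unknown distribution given $R$.

Under (F), the individual hazard is $Zh_x(t,m)$. Valtanen et al. take $Z=e^{\xi R_0}$, with $R_0$ the random intercept.

We take the distribution of $(X,M,T)$ as known. Appendix E gives two designs in which it can be recovered from noisy measurements. It determines $f_x=\mathbb E(M\mid X=x)$, and hence $R$. Put

$$
\ell_x(t,r)=\log h_x(t,f_x+B^\top r),\qquad \Lambda_x(t,r)=\int_0^t e^{\ell_x(v,r)}\,dv.
$$

The data then determine

$$
S_x(t,r)=P(\widetilde T>t\mid X=x,R=r)=L\{\Lambda_x(t,r),r\},\qquad 0\le t\le t_{\max}. \tag{2}
$$

In all models below, $S_x$ is continuous and is therefore determined at every $r$. Two models are *equivalent* if they give the same distribution of $(X,M,T)$.

Our main class of hazards is the following.

**(P) Polynomial form.** Each $\ell_x(t,r)$ is a polynomial in $r$ with finitely many coefficients, each piecewise analytic in $t$. That is, $[0,t_{\max})$ splits into finitely many intervals $[t_i,t_{i+1})$, on each of which the coefficients agree with functions analytic near $[t_i,t_{i+1}]$.

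The degree, knots and coefficients are unknown and may differ between cells. For spline trajectories, (P) covers current values, lags, slopes, integrals with piecewise analytic weights, and polynomials in any finite collection of these.

### 3.3 Identification of the history functional

Two properties of the observable functions $S_x$ govern identification.

Cells $x$ and $y$ are *aligned* if, whenever $S_x(t,r)=S_y(s,r)$ holds for one $r$, it holds for every $r$. Their survival curves then differ only by a time change common to all trajectories.

A *barrier* is a collection of times $t_x\in(0,t_{\max}]$, one per cell and not all equal to $t_{\max}$, such that

$$
S_x(t_x,r)\le S_y(t_y,r)\quad\text{for all $r$ and $y$, whenever }t_x<t_{\max}.
$$

In words, some cells cross a common survival level at times that do not depend on $r$, and the remaining cells never cross it during follow-up.

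**Theorem 1.** *Consider models satisfying (P).*

*(a) For every polynomial $Q$, the substitution*

$$
\tilde\ell_x(t,r)=\ell_x(t,r)+Q(r),\qquad \tilde L(\eta,r)=L(\eta e^{-Q(r)},r) \tag{3}
$$

*gives an equivalent model. It preserves (F).*

*(b) The log hazards in (3) are the only ones belonging to equivalent models if and only if there is no barrier.*

*(c) Among models that also satisfy (F), every equivalent pair $(\tilde\ell,\tilde L)$ has the form (3) as soon as some two cells are not aligned.*

Under either condition, the data determine $\ell_x(t,r)-\ell_y(s,r)$ for all cells, times and trajectories. The only part of the log hazard that can be mistaken for confounding is a term constant in time and common to all cells.

The proof rests on a conflict between two descriptions of the matching time. It solves a differential equation with an exponential right-hand side, while a second equivalent model would make it satisfy a polynomial relation in $r$. We show that a matching time with both properties is bounded over all complex $r$. Liouville's theorem then makes it independent of $r$.

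The example in (1) has no barrier when $\zeta\ne0$. Indeed, letting $\zeta r\to\infty$ forces the two times in a barrier to be equal, and the two survival probabilities are never equal at a common positive time.

### 3.4 Identification of the causal effects

Let $p_{u'u}=P(U_{a^*}=u',U_a=u)$. Assumption 3 gives

$$
\tau_{a,M_{a^*}}=\sum_{u'\le u}p_{u'u}\tau_{u'u},\qquad \tau_{u'u}=\mathbb E\,T_{(a,u),M_{(a^*,u')}}. \tag{4}
$$

We use two further conditions to identify the terms $\tau_{u'u}$.

**(O) Overlap and common baseline.** For all cells $x,y$, we have $f_y-f_x=B^\top\delta_{xy}$ for some vector $\delta_{xy}$, and $f_y(0)=f_x(0)$.

**(N) No anticipation at baseline.** $h_x(0,m)$ depends on $m$ only through $m(0)$.

**Theorem 2.**

*(a) Among models satisfying (P), (F), (O) and (N), every $\tau_{u'u}$ is identified if some two cells are not aligned. The identified set of $\tau_{a,M_{a^*}}$ consists exactly of the values of (4) as $(p_{u'u})$ ranges over the monotone joint distributions with the observed marginals.*

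*(b) Take any model satisfying (F). Suppose a linear functional $g$ satisfies $g(f_{(a^*,u')})>g(f_{(a,u)})$ for all $u'\le u$. Then, for every $\kappa\in\mathbb R$,*

$$
\tilde h_x(t,m)=h_x(t,m)e^{\kappa g(m-f_x)},\qquad \tilde Z=Ze^{-\kappa g(B^\top R)} \tag{5}
$$

*is an equivalent model, which need not satisfy (N). As $\kappa$ varies, its indirect effect takes every value in $(\tau_{a,M_a}-t_{\max},\ \tau_{a,M_a})$.*

In part (a), latent confounding adds no sensitivity parameter. For a binary $U$, the natural effects are point identified. For three levels, (4) is affine in $p_{11}$ with slope $\tau_{11}+\tau_{02}-\tau_{01}-\tau_{12}$, so only the parameter of Valtanen et al. remains.

Part (b) shows the role of (N). Without it, the indirect effect can range over the whole interior of its logically possible interval.

### 3.5 Hazards without the polynomial form

Condition (P) cannot simply be removed from Theorem 2(a). Take a model satisfying (F), (O) and (N), and put

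$$
\tilde\ell_x=\ell_x+\sigma(r)\Lambda_x,\qquad \sigma(r)=e^{v^\top r}.
$$

Let $\tilde Z$, given $(Z,R)$, be gamma distributed with shape $Z/\sigma(R)$ and scale $\sigma(R)$. Then

$$
\tilde\Lambda_x=\frac{e^{\sigma\Lambda_x}-1}{\sigma},\qquad \tilde L(\eta,r)=L\Big\{\frac{\log(1+\sigma\eta)}{\sigma},r\Big\}.
$$

This model is equivalent to the original and satisfies the same three conditions. However, $(e^{\sigma\eta}-1)/\sigma$ increases strictly with $\sigma$ for $\eta>0$. Survival in cell $x$ under the mediator $M_y$ is therefore strictly lower in the new model whenever $v^\top\delta_{xy}>0$.

The polynomial form can be dropped if a suitable summary of the history is known. Suppose

$$
h_x(t,m)=H_x\{t,g(m,t)\}, \tag{6}
$$

where $g(\cdot,t)$ is a known linear functional and each $H_x$ is unknown, positive and continuously differentiable. Put $b(t)=g(B,t)\in\mathbb R^d$, and assume that $b$ and $g(f_x,\cdot)$ are continuously differentiable.

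**Theorem 3.** *Consider models of the form (6). Suppose that for $0<s<t<t_{\max}$, both $\{b(t),\dot b(t)\}$ and $\{b(t),b(s)\}$ are linearly independent pairs. Suppose also that two cells satisfy $S_x(t,r)>S_y(t,r)$ for all $t\in(0,t_{\max}]$ and all $r$.*

*Then the hazard ratios $H_x(t,z)/H_x(t,z')$ in cell $x$ are identified. If, moreover, (F) is assumed and $H_x$ is not free of $z$, all hazards are identified up to one constant factor, and every $\tau_{u'u}$ is identified.*

The condition on $b$ holds, for example, for the current value of a trajectory with a random intercept and slope, where $b(t)=(1,t)^\top$.

### 3.6 Estimation

The threshold has the same joint distribution with $R$ in every cell. This gives estimating equations that do not involve $L$. Let $\chi$ be smooth with compact support in

$$
\Omega_{xy}=\{(\eta,r):0<\eta<\min[\Lambda_x(t_{\max},r),\Lambda_y(t_{\max},r)]\},
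$$

and put $\Gamma(\eta,r)=\int_\eta^\infty\chi(v,r)\,dv$. Then

$$
\mathbb E[\Gamma\{\Lambda_x(T,R),R\}\mid X=x]=\mathbb E[\Gamma\{\Lambda_y(T,R),R\}\mid X=y], \tag{7}
$$

because both sides equal $\mathbb E\,\Gamma(E,R)$.

**Proposition 4.** *Suppose that $n$ independent copies of $(X,M,T)$ are observed, $R$ has finite variance and there is no barrier. Let $\ell_x=\beta^\top\varphi_x(t,r)$ for known finite vectors $\varphi_x$ whose entries satisfy (P). Suppose no nonzero $\gamma$ makes $\gamma^\top\varphi_x(t,r)$ free of both $x$ and $t$. Then there are $\dim\beta$ equations of the form (7) whose sample versions have a $\sqrt n$-consistent, asymptotically normal root.*

Thus, in a fixed model of this kind, identification does not depend on arbitrarily early times or arbitrarily extreme trajectories. The proposition asserts that suitable weights exist. It does not provide a data-driven choice of weights or of the root.

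## 4 Application

We apply the results to the DPS models. We have not reanalysed individual data. The published hazard has the form

$$
h_x(t,m)=\lambda_x(t)\exp\{\zeta_xg(m,t)\},
$$

with piecewise constant $\lambda_x$ and natural cubic spline trajectories. Conditions (P) and (F) hold.

### 4.1 The time-constant legacy functional

Take $g=g_{\rm leg}$ in (5). This adds $\kappa$ to every $\zeta_x$, rescales each $\lambda_x$ and adds a linear combination of the non-intercept random effects to the log frailty. The first two changes stay within the published parametric family.

The main legacy coefficient is therefore identified only by the exclusion of those random effects from the frailty. If the $\zeta_x$ are equal, choosing $\kappa=-\zeta_x$ gives an equivalent model in which body weight has no effect at all.

Suppose that mean early weight loss is greater in cell $(a,u)$ than in $(a^*,u')$ whenever $u'\le u$. Theorem 2(b) then applies. With the reported restricted mean of 11.2 years in the intervention group and $t_{\max}=15$, equivalent models give indirect effects anywhere between about $-3.8$ and $11.2$ years. The published estimate of 0.97 may be right, but the fit of the model cannot support the exclusion on which it rests.

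### 4.2 Functionals that accrue over time

Now consider $g_{\rm cur}$ and the accruing legacy functional

$$
g_{\rm acc}(m,t)=\int_0^{\min(t,3)}\{m(v)-m(0)\}\,dv.
$$

Both satisfy (N), and $g_{\rm acc}$ equals $g_{\rm leg}$ from year three onwards.

On $[0,1]$, the random spline space contains $t$ and $t^3$. In a suitable basis, $b(t)$ thus has coordinates $(t,t^3)$ under $g_{\rm cur}$ and $(t^2/2,t^4/4)$ under $g_{\rm acc}$. In either case, distinct times in $(0,1]$ give linearly independent vectors.

If cells $x,y$ are aligned, differentiating $\Lambda_x(t,r)=\Lambda_y\{s(t),r\}$ gives $\zeta_xb(t)=\zeta_yb\{s(t)\}$ for small $t$. When $\zeta_x\ne0$, this forces $s(t)=t$. Theorem 1(c) therefore applies whenever some $\zeta_x$ is nonzero and the two arms' survival curves do not coincide on any initial interval.

In that case the data determine

$$
\nabla_r\{\ell_x(t,r)-\ell_x(0,r)\}=\zeta_xb(t).
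$$

They reveal which of the two functionals operates, along with every $\zeta_x$, whatever the frailty distribution.

The published trajectory model does not impose (O), since its mean curves have an extra knot and may differ at baseline. Within these two parametric families, (O) is unnecessary. The polynomial $Q$ is constant because $b(0)=0$, and the log hazard in cell $x$ under $M_y$ is $\ell_x(t,r)+\zeta_xg(f_y-f_x,t)$. Hence every $\tau_{u'u}$ is identified.

## 5 Discussion

Under the conditions of Theorem 1, a trial can reveal how a mediator's history acts on survival without a parametric model for the latent confounding. A legacy effect that builds up over time can be separated from frailty. One that is present from baseline, and common to all cells, cannot. For the DPS model, changing the upper limit of an integral from $3$ to $\min(t,3)$ moves the analysis from the second case to the first.

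These conclusions rest on substantive assumptions. The shift in the trajectory must be the same for everyone in a stratum, and confounding must act through a time-constant threshold. As in Valtanen et al., $U$ must be independent of the latent variables.

The trajectories of people with early events must also be recoverable. With annual visits and spline trajectories, our recovery argument needs measurements after diagnosis that still follow the disease-free trajectory. We have not proved identification for fixed visits that stop at the event.

Finally, identification does not imply precision. Theorem 1(c) extrapolates through the analyticity of a Laplace transform. The counterexample in Section 3.5 suggests that estimation will deteriorate as the permitted degree grows. How much a trial of the size of the DPS can learn in a low-degree model remains to be studied.

## Appendix A The matching equation

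Take two equivalent models and put $\alpha_x=\tilde\ell_x-\ell_x$. They share the curves $f_x$ and the distribution of $R$. By (2),

$$
\tilde\Lambda_x(t,r)=\Psi_r\{\Lambda_x(t,r)\},\qquad \Psi_r=\tilde L(\cdot,r)^{-1}\circ L(\cdot,r),
$$

with the same $\Psi_r$ for every cell. Taking right derivatives gives

$$
\alpha_x(t,r)=\log\Psi_r'\{\Lambda_x(t,r)\},\qquad t<t_{\max}. \tag{8}
$$

Consequently,

$$
\alpha_x(t,r)=\alpha_y(s,r)\quad\text{whenever }s,t<t_{\max}\text{ and }\Lambda_x(t,r)=\Lambda_y(s,r). \tag{9}
$$

If both models satisfy (F), then $L(\cdot,r)$ and $\tilde L(\cdot,r)$ are analytic bijections from $(0,\infty)$ to $(0,1)$ with nonvanishing derivatives. Hence $\Psi_r$ is analytic on $(0,\infty)$, with $\Psi_r(0+)=0$. By (8), for any one cell $x$,

$$
\alpha_x(\cdot,r)=Q(r)\text{ on a time interval}\quad\Longrightarrow\quad\Psi_r(\eta)=e^{Q(r)}\eta\ \text{ for all }\eta>0. \tag{10}
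$$

## Appendix B A rigidity lemma

A dot denotes differentiation in the time argument.

**Lemma.** *Let $\ell_0,\ell_1,\alpha_0,\alpha_1$ be polynomials in $r$ whose coefficients are analytic in time near zero. Let $q$ solve*

$$
\partial_tq=\exp\{\ell_1(t,r)-\ell_0(q,r)\},\qquad q(0,r)=0. \tag{11}
$$

*Suppose that $\alpha_1(t,r)=\alpha_0\{q(t,r),r\}$ for small $t\ge0$ and all $r$ in a nonempty open subset of $\mathbb R^d$. Then either $q$ is free of $r$, or both $\alpha_0$ and $\alpha_1$ are free of time.*

We use two standard algebraic facts. The ring $\mathcal O$ of convergent complex power series in $(t,s)$ has unique factorisation. The field of Puiseux series over an algebraically closed field of characteristic zero is algebraically closed. The comparison of pole orders in Step 2 is a classical device from Liouville's theory of elementary functions; see Rosenlicht (1972).

*Proof.* The solution $q$ is holomorphic near $\{0\}\times\mathbb C^d$, and the assumed identity extends there. The Taylor coefficients of $q$ in $t$ are entire functions of $r$.

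Suppose the conclusion fails. Then one of these coefficients is nonconstant, and $\dot\alpha_0\not\equiv0$. Both properties persist on a suitable line in $r$-space, so we may assume $d=1$.

*Step 1: the variable $r$ is algebraic over the two time variables.* Fix $r_0$, and let $\mathcal M$ be the field of meromorphic germs in $(t,r)$ at $(0,r_0)$. Substituting $s=q(t,r)$ maps $\mathcal O$ into $\mathcal M$. This map is injective, because $\partial_rq\not\equiv0$ implies that $(t,r)\mapsto(t,q)$ sends every neighbourhood of $(0,r_0)$ onto a set with interior points. We may therefore regard the fraction field $K$ of $\mathcal O$ as a subfield of $\mathcal M$. The derivations

$$
D_s=(\partial_rq)^{-1}\partial_r,\qquad D_t=\partial_t-(\partial_tq)D_s
$$

of $\mathcal M$ restrict to the usual partial derivatives on $K$.

The polynomial $\alpha_1(t,Y)-\alpha_0(s,Y)\in\mathcal O[Y]$ is nonzero, since it depends on $s$, and it has the root $Y=r$. Thus $K(r)$ is a finite extension of $K$, and both derivations preserve it. It contains

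$$
F=\ell_1(t,r)-\ell_0(s,r),\qquad G=\partial_tq=\frac{\dot\alpha_1(t,r)}{\dot\alpha_0(s,r)}.
$$

The denominator is a nonzero germ because $(t,r)\mapsto(q,r)$ is locally invertible. By (11), $G=e^F$, so

$$
DF=DG/G\qquad\text{for }D\in\{D_t,D_s\}. \tag{12}
$$

*Step 2: the monic minimal polynomial of $F$ over $K$ has coefficients in $\mathcal O$.* Let $\pi$ be an irreducible element of $\mathcal O$. One of its partial derivatives has lower order at the origin than $\pi$ has. Choose $D\in\{D_t,D_s\}$ accordingly, so that $\pi$ does not divide $D\pi$.

Let $k$ be the fraction field of $\mathcal O/(\pi)$, and let a bar denote reduction modulo $\pi$. Define

$$
\iota(f)=\sum_{j\ge0}\overline{D^jf}\,\frac{w^j}{j!}\in k[[w]],\qquad f\in\mathcal O.
$$

Leibniz's rule shows that $\iota$ is a ring homomorphism, and clearly $\iota(Df)=d\iota(f)/dw$. The series $\iota(\pi)$ has order one, while $\iota(f)$ has order zero if $\pi\nmid f$. Hence $\iota$ extends to an embedding of $K$, under which the order of $\iota(f)$ is the exponent of $\pi$ in $f$.

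Take any extension of $\iota$ to an embedding of $K(r)$ into the Puiseux series over an algebraic closure of $k$. Derivations extend uniquely to algebraic extensions in characteristic zero, so $\iota$ still carries $D$ to $d/dw$. Equation (12) becomes

$$
(\iota F)'=(\iota G)'/\iota G.
$$

The right side has order at least $-1$. If $\iota F$ had negative order, the left side would have order less than $-1$. So $\iota F$ has nonnegative order.

Every root of the image of the minimal polynomial equals $\iota F$ for some such extension. All its roots, and therefore all its coefficients, have nonnegative order. Thus $\pi$ occurs in no coefficient's denominator. Since $\pi$ was arbitrary, unique factorisation gives

$$
F^N+c_1(t,s)F^{N-1}+\dots+c_N(t,s)=0,\qquad c_j\in\mathcal O. \tag{13}
$$

*Step 3: the matching time is bounded in $r$.* Choose $\varepsilon>0$ such that the $c_j$ and the coefficients of $\ell_0,\ell_1$ are holomorphic near $\{|t|,|s|\le\varepsilon\}$. On this set, all roots of the monic polynomial in (13) have modulus at most some $C>0$.

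With $s=q(t,r)$, the left side of (13) is holomorphic near $\{0\}\times\mathbb C$. It vanishes near $(0,r_0)$, and hence near $(0,r)$ for every complex $r$. For fixed $r$, it continues to vanish along the solution of (11) for real $t\ge0$, as long as $t,|q|<\varepsilon$. During that time $|F|\le C$, so $|\partial_tq|\le e^C$.

It follows that, for every $r\in\mathbb C$, the solution exists on $0\le t\le\varepsilon e^{-C}/2$ and satisfies $|q|\le\varepsilon/2$ there. Solutions depend holomorphically on parameters, so $q(t,\cdot)$ is a bounded entire function for each such $t$. By Liouville's theorem it is constant, a contradiction. ∎

## Appendix C Proofs of Theorems 1 and 2

**Theorem 1(a).** Substitute (3) into (2). Under (F), the new frailty is $Ze^{-Q(R)}$.

**Theorem 1(b), sufficiency.** Suppose there is no barrier. We use only (9) and the fact that the $\alpha_x$ have the form (P).

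Fix a cell $x$. Near time zero, the matching time $q_y$ defined by $\Lambda_y(q_y,r)=\Lambda_x(t,r)$ solves (11), with $\ell_1=\ell_x$ and $\ell_0=\ell_y$. Suppose every $q_y$ were free of $r$. For a small $t>0$, we would have $\Lambda_y\{q_y(t),r\}=\Lambda_x(t,r)$ on an open set of $r$, and hence for all $r$ by analyticity. The times $q_y(t)$ would form a barrier.

Some $q_y$ therefore depends on $r$, and the lemma makes $\alpha_x$ constant in time on an initial interval. This holds for every $x$. By (9) at $s=t=0$, the polynomial $Q(r)=\alpha_x(0,r)$ is common to all cells. Define

$$
t_x=\sup\{t\le t_{\max}:\alpha_x=Q\text{ on }[0,t)\times\mathbb R^d\}>0.
$$

Suppose $t_x<t_{\max}$. Then $\alpha_x-Q$ is not identically zero on the analytic piece immediately to the right of $t_x$. For $r$ outside the zero set of a nonzero polynomial, $\alpha_x(\cdot,r)-Q(r)$ is a nonzero analytic function on that piece. It thus has no zeros on some interval $(t_x,t_x+\varepsilon_r)$.

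If $\Lambda_x(t_x,r)<\Lambda_y(t_y,r)$ for such an $r$, times just after $t_x$ would match times before $t_y$, contradicting (9). Hence $\Lambda_x(t_x,r)\ge\Lambda_y(t_y,r)$ for every $y$ and a dense set of $r$, and by continuity for all $r$. The times $(t_x)$ would then form a barrier. So every $t_x$ equals $t_{\max}$, as required.

**Theorem 1(b), necessity.** Given a barrier, let $\eta^*(r)$ be the common value of $\Lambda_x(t_x,r)$ among cells with $t_x<t_{\max}$. The cumulative hazards of the other cells never exceed $\eta^*(r)$.

Double the hazard in each cell from time $t_x$ onwards. This preserves (P) and gives $\tilde\Lambda_x=\Psi_r(\Lambda_x)$, where

$$
\Psi_r(\eta)=\eta+\{\eta-\eta^*(r)\}_+.
$$

With $\tilde L(\eta,r)=L\{\Psi_r^{-1}(\eta),r\}$, the model is equivalent to the original. In at least one cell, its log hazard differs from the original by a function that is not constant in time.

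**Theorem 1(c).** Let $x,y$ be cells that are not aligned. Call $(t,s)$ a *tie* if $\Lambda_x(t,r)=\Lambda_y(s,r)$ for all $r$. The ties form a closed set containing $(0,0)$.

Let $t^*$ be the largest time such that every $t\le t^*$ belongs to a tie, and let $s^*$ be its partner. These ties map $[0,t^*]$ onto $[0,s^*]$. If either endpoint were $t_{\max}$, every match would be a tie and the cells would be aligned. So $t^*,s^*<t_{\max}$.

Move the two time origins to $t^*$ and $s^*$. The matching time again solves (11), with initial value zero for every $r$. It is not free of $r$, since otherwise the ties would extend beyond $t^*$. The lemma gives $\alpha_x(t,r)=Q(r)$ on an interval to the right of $t^*$, for a polynomial $Q$. Equations (10) and (8) now give (3) in every cell. ∎

**Theorem 2(a).** Put $x=(a,u)$, $y=(a^*,u')$ and $\delta=\delta_{xy}$. By (O),

$$
\tau_{u'u}=\mathbb E\int_0^{t_{\max}}L\{\Lambda_x(t,R+\delta),R\}\,dt.
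$$

By Theorem 1(c), an equivalent model replaces the integrand by

$$
L\{e^{Q(R+\delta)-Q(R)}\Lambda_x(t,R+\delta),R\}.
$$

Condition (N) implies that $Q(r)=\tilde\ell_x(0,r)-\ell_x(0,r)$ depends only on $B(0)^\top r$. Condition (O) gives $B(0)^\top\delta=0$. Thus $Q(R+\delta)=Q(R)$, and $\tau_{u'u}$ is unchanged.

By Assumption 3, replacing the joint distribution of $(U_{a^*},U_a)$ by another with the same marginals leaves the data unchanged. Every stated value of (4) is therefore attained.

**Theorem 2(b).** Under (5), the individual hazard in cell $x$ with mediator $M_y$ is multiplied by $\exp\{\kappa g(f_y-f_x)\}$. This factor is one when $x=y$, which proves equivalence.

For each pair in (4), the factor increases continuously from zero to infinity as $\kappa$ runs through $\mathbb R$. By dominated convergence, (4) is continuous in $\kappa$, tends to $t_{\max}$ as $\kappa\to-\infty$, and tends to zero as $\kappa\to\infty$. The intermediate value theorem completes the proof. ∎

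## Appendix D Proof of Theorem 3

For two equivalent models, write $\alpha_x(t,r)=\psi_x\{t,b(t)^\top r\}$ with $\psi_x$ continuously differentiable, and similarly for $y$. The ordering of the cells gives a matching time $q(t,r)\in(0,t)$ for all $0<t<t_{\max}$ and all $r$. By the implicit function theorem, $q$ is continuously differentiable, with $\partial_tq>0$.

Differentiating $\alpha_x(t,r)=\alpha_y(q,r)$ gives

$$
\dot\alpha_x=\dot\alpha_y\,\partial_tq,\qquad (\partial_z\psi_x)\,b(t)=(\partial_z\psi_y)\,b(q)+\dot\alpha_y\,\nabla_rq.
$$

Suppose $\partial_z\psi_x(t,z)\ne0$. Since $b(t)$ and $\dot b(t)$ are independent, we can choose $r$ with

$$
b(t)^\top r=z,\qquad \dot b(t)^\top r=-\frac{\partial_t\psi_x(t,z)}{\partial_z\psi_x(t,z)}.
$$

Then $\dot\alpha_x=0$, so $\dot\alpha_y=0$, and $b(t)$ is a multiple of $b(q)$. This contradicts $0<q<t$. Hence $\psi_x=\psi_x(t)$ is free of $z$, which identifies the hazard ratios.

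For the second assertion, take an open time interval $I$ on which $H_x(t,\cdot)$ is nonconstant. Suppose $\psi_x$ is not constant on $I$. It is then strictly monotone on an open subinterval $J$.

Fix $t\in J$ and $r$, put $s=q(t,r)$, and consider the hyperplane

$$
\Pi=\{r':b(s)^\top r'=b(s)^\top r\}.
$$

The subset of $\Pi$ on which $q(t,r')=s$ is closed and nonempty. It is also open in $\Pi$. Indeed, any nearby $r''\in\Pi$ has $q(t'',r'')=s$ for some $t''\in J$, and then

$$
\psi_x(t'')=\psi_y\{s,b(s)^\top r\}=\psi_x(t)
$$

forces $t''=t$. So $q(t,\cdot)=s$ on all of $\Pi$.

Two different values of $q(t,\cdot)$ would give disjoint hyperplanes with independent normals, which is impossible. Thus $q=q(t)$ on $J$. Differentiating the equality of cumulative hazards gives

$$
\ell_x(t,r)=\ell_y\{q(t),r\}+\log\dot q(t).
$$

The left side depends on $r$ only through $b(t)^\top r$, and the right side only through $b\{q(t)\}^\top r$. These two quantities vary independently, so both sides are free of $r$. This contradicts the choice of $I$.

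Hence $\psi_x$ is constant on $I$. By (10), equation (3) holds with a constant $Q$. Since $b(t)\ne0$ for $0<t<t_{\max}$, every cell's hazard is multiplied by $e^Q$ at every value of $z$. This factor cancels against the change in $L$ in all counterfactual survival probabilities. ∎

## Appendix E Estimation and noisy measurements

**Proof of Proposition 4.** For a direction $\gamma$, put $\alpha_x=\gamma^\top\varphi_x$. Define

$$
I_x(\eta,r)=\int_0^t\alpha_x(v,r)e^{\ell_x(v,r)}\,dv,\qquad\text{where }\Lambda_x(t,r)=\eta.
$$

At the true $\beta$, the derivative in direction $\gamma$ of the difference between the two sides of (7) is

$$
-\mathbb E\big[\chi(E,R)\{I_x(E,R)-I_y(E,R)\}\big].
$$

Suppose this vanishes for all $x,y,\chi$. The functions $I_x$ are continuous, and $(E,R)$ gives positive probability to every nonempty open subset of $(0,\infty)\times\mathbb R^d$. Thus $I_x=I_y$ on $\Omega_{xy}$. Right differentiation in $\eta$ gives (9). The proof of Theorem 1(b) then makes $\alpha_x$ free of $x$ and $t$, so $\gamma=0$.

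The gradients of the equations therefore span the parameter space, and $\dim\beta$ of them have a nonsingular Jacobian. In the sample equations, $R$ is replaced by its observable deviation from the sample mean in its cell. The estimating functions are smooth in $\beta$ and in these means, with derivatives bounded locally in the parameters. Adding the equations for the means gives a nonsingular block-triangular Jacobian. The inverse function theorem and the central limit theorem then give the stated root. ∎

**Recovering the distribution of $(X,M,T)$.** Suppose the curves $f_x$ and the entries of $B$ belong to a known function space of dimension $p$. Let measurement errors be independent, centred and normal with a common variance. Let errors, visit times and censoring be independent of one another and of everything else, with positive probability of follow-up to $t_{\max}$. We condition on such follow-up.

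Call a visit schedule *adequate* if it has more than $p$ visits and the values at those visits determine a function in the space. Fix a cell and an adequate schedule whose measurements are available for everyone with $\widetilde T>t$.

The least squares residuals identify the error variance. The least squares coefficient vector equals the true vector plus independent normal noise of known covariance. Dividing characteristic functions therefore recovers $P(M\in\cdot\,,\widetilde T>t\mid X=x)$.

This applies for every $t\in(0,t_{\max}]$ in either of two designs:

1. An adequate schedule has positive probability, measurements continue after the event, and the event does not alter the trajectory.
2. Measurements stop at the event, trajectories are polynomials in time of known maximal degree, and visits follow a homogeneous Poisson process. An adequate schedule within $[0,t]$ then has positive probability for every $t>0$.

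Letting $t\downarrow0$ gives the distribution of $M$ in each cell, and hence the distribution of $(X,M,T)$.
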